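# A SHORT PROOF OF POPOV'S CONVERGENCE THEOREM FOR BILEVEL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a maximal monotone mapping on a real reflexive Banach space. Let $F$ be everywhere defined, monotone, bounded, demi-continuous, and coercive on the domain of $G$. Popov's theorem says that the inclusions $\alpha G(x)+F(x)\ni0$, $\alpha>0$, are solvable, that their solutions stay bounded as $\alpha\to+0$, and that their weak cluster points solve the variational inequality for $F$ over the closure of the domain of $G$. We give a short proof based only on weak compactness and separation of convex sets. One lemma replaces the three theorems on maximal monotone mappings quoted in the original argument. Popov's strong convergence results are then recovered under their additional hypotheses.

**Keywords:** Monotone operators, bilevel variational inequalities, improper optimization problems, systems of affine inequalities, Tikhonov regularization.

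## 1. INTRODUCTION

Throughout, $X$ and $Y$ are real reflexive Banach spaces. Given a monotone mapping $F:X\to X^*$ and a mapping $A:X\times Y\to Y^*$, we look for a point $\tilde x\in Q$ satisfying

$$\langle F(\tilde x),x-\tilde x\rangle\ge0\quad\forall x\in Q,\tag{1}$$

where

$$Q=\operatorname{cl}\Omega,\qquad \Omega=\{x\in X:\ A(x,y)=0\text{ for some }y\in Y\}.\tag{2}$$

Popov [8] studied this problem in connection with the correction of improper optimization problems. He approximates it by inclusions $\alpha G(x)+F(x)\ni0$, where $G$ is maximal monotone with domain $\Omega$. His main result [8, Theorem 1] justifies the approximation for bounded, demi-continuous and coercive $F$.

That proof is a short estimate resting on three substantial theorems: Rockafellar's sum theorem [9], the surjectivity of coercive maximal monotone mappings [2], [9], and the convexity of the closure of their domains [10]. Later work has simplified this theory. Simons [11] removed fixed points and renorming by minimax arguments. The short proofs and extensions in [12], [1], [5], [13] apply Fenchel duality, under a qualification condition, to Fitzpatrick's functions [4].

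Here none of the three theorems is quoted, and maximality of the sum is never needed. We write the inclusion as a system of affine inequalities and satisfy each convex combination of them at an explicit point, namely a barycenter pulled back radially into a ball. This solves the inclusion in one step, without conjugate functions, qualification conditions or auxiliary regularization. The same lemma gives the convexity of $Q$.

Several ingredients are borrowed. Treating monotonicity through linear inequalities goes back to Minty [6], and [11] is closest in method. The supremum of the functions $-\ell$ in (7) below is the sum of two Fitzpatrick functions used, for example, in [13]. Deducing convexity of the closed domain from a resolvent-type inclusion is a classical idea. The passages to the limit follow Popov's estimates. Our contribution is the test point in Lemma 1 and the resulting shortening of the whole proof.

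Section 2 fixes the terminology and proves two elementary facts. The main theorem is proved in Section 3. Sections 4 and 5, which are not needed for it, derive the remaining theorems of [8].

## 2. DEFINITIONS AND TWO ELEMENTARY FACTS

For $G:X\to2^{X^*}$ we write $D(G)$ for the domain and $Gr(G)$ for the graph. The mapping $G$ is

1) *monotone* if $\langle g-g',z-z'\rangle\ge0$ for all $(z,g),(z',g')\in Gr(G)$;
2) *maximal monotone* if, in addition, $Gr(G)$ contains every pair $(x,v)$ such that $\langle g-v,z-x\rangle\ge0$ for all $(z,g)\in Gr(G)$.

Both properties are preserved by translations of the graph and by multiplication of $G$ by a positive number.

A mapping $T:X\to X^*$ is *bounded* if it sends bounded sets to bounded sets. It is *demi-continuous* if $x_k\to x$ in norm implies $T(x_k)\to T(x)$ weakly. In that case $x\mapsto\langle T(x),x-a\rangle$ is norm continuous for each $a\in X$.

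We use the following two standard facts, due to Fan [3] and Minty [7] respectively.

**Fact 1.** *Let $K$ be a nonempty weakly compact convex subset of a Banach space, and let $L$ be a family of continuous affine functions on that space. If every convex combination of members of $L$ is nonnegative somewhere in $K$, then all members of $L$ are nonnegative at a common point of $K$.*

**Proof:** By compactness we may take $L=\{\ell_1,\dots,\ell_m\}$. If the compact convex set $(\ell_1,\dots,\ell_m)(K)$ missed the orthant $\mathbb R^m_+$, strict separation would give $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\ell_i<0$ on $K$. ♦

**Fact 2.** *Let $T:X\to X^*$ be demi-continuous, let $C\subset X$ be convex, and let $x\in C$, $u\in X^*$. If $\langle T(w)-u,w-x\rangle\ge0$ for all $w\in C$, then $\langle T(x)-u,w-x\rangle\ge0$ for all $w\in C$. For $C=X$ this means $u=T(x)$.*

**Proof:** Replace $w$ by $x+t(w-x)$, divide by $t$, and let $t\to+0$. ♦

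## 3. SOLVABILITY AND WEAK CONVERGENCE

In Popov's method one chooses $B:X\times Y\to X^*$ and solves the system $A(x,y)=0$, $\alpha B(x,y)+F(x)=0$ for small $\alpha>0$. Put

$$G(x)=\{B(x,y):\ y\in Y,\ A(x,y)=0\},\qquad\text{so that }D(G)=\Omega.\tag{3}$$

Eliminating $y$ turns the system into

$$\alpha G(x)+F(x)\ni0.\tag{4}$$

**Assumption 1.** The mapping $G$ is maximal monotone.

This is all we use about $A$ and $B$, so the two lemmas below hold for any maximal monotone $G$. We first note that if $-u\in\alpha G(x)$, then monotonicity gives

$$\langle u,x-z\rangle\le\alpha\langle g,z-x\rangle\le\alpha\|g\|\,\|x-z\|\quad\forall(z,g)\in Gr(G).\tag{5}$$

**Lemma 1.** *Let $G$ be maximal monotone with $0\in G(0)$. Let $T:X\to X^*$ be monotone and bounded, and let $R>0$. Suppose that $\langle T(x),x\rangle\ge0$ whenever $x\in\operatorname{conv}D(G)$ and $\|x\|=R$. Then there are $x\in X$ and $u\in X^*$ such that*

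$$\|x\|\le R,\qquad -u\in G(x),\qquad\langle T(w)-u,w-x\rangle\ge0\quad\forall w\in X.\tag{6}$$

**Proof:** Let $M=\sup_{\|x\|\le R}\|T(x)\|$. The set $K=\{(x,u):\|x\|\le R,\ \|u\|\le M\}$ is convex and weakly compact in $X\times X^*$. To each $w\in X$ and $(z,g)\in Gr(G)$ attach the function

$$\ell(x,u)=\langle T(w)-u,w-x\rangle+\langle g+u,z-x\rangle.\tag{7}$$

It is continuous and affine, because the two terms $\langle u,x\rangle$ cancel.

Consider a convex combination $\sum\lambda_i\ell_i$, where $\ell_i$ comes from $w_i,z_i,g_i$. Put $\bar z=\sum\lambda_iz_i$, let $t$ be the largest number in $(0,1]$ with $\|t\bar z\|\le R$, and test the combination at

$$x=t\bar z,\qquad u=T(x).$$

This pair lies in $K$, and the first term of every $\ell_i(x,u)$ is nonnegative since $T$ is monotone. Writing $z_i-x=(1-t)z_i+t(z_i-\bar z)$ in the second term, we get

$$\sum_i\lambda_i\ell_i(x,u)\ \ge\ (1-t)\sum_i\lambda_i\langle g_i,z_i\rangle+t\sum_{i<j}\lambda_i\lambda_j\langle g_i-g_j,z_i-z_j\rangle+(1-t)\langle T(x),\bar z\rangle.$$

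Both sums on the right are nonnegative, because $G$ is monotone and $0\in G(0)$. The last term vanishes if $t=1$. If $t<1$, then $\|x\|=R$ and $x=t\bar z\in\operatorname{conv}D(G)$, so the last term is nonnegative by hypothesis.

Fact 1 now gives one pair $(x,u)\in K$ at which all the functions (7) are nonnegative. Taking $w=x$ and using maximality, we obtain $-u\in G(x)$. We may therefore take $(z,g)=(x,-u)$, which gives the last inequality in (6). ♦

Lemma 1 asks for no continuity of $T$. We use this freedom at once.

**Lemma 2.** *If $G$ is maximal monotone, then $\operatorname{cl}D(G)$ is convex.*

**Proof:** Translate the graph so that $0\in G(0)$. It suffices to show that every convex combination $a=\sum\lambda_iz_i$, with $(z_i,g_i)\in Gr(G)$, lies in $\operatorname{cl}D(G)$.

For each $w\in X$ choose $T(w)\in X^*$ with $\|T(w)\|\le1$ and $\langle T(w),w-a\rangle=\|w-a\|$. Then $\langle T(w),w-w'\rangle\ge\|w-a\|-\|w'-a\|$ for all $w,w'$. Hence $T$ is monotone, and $\langle T(w),w\rangle\ge0$ for $\|w\|=R:=2\|a\|+1$.

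For $\alpha>0$, apply Lemma 1 to $\alpha G$ and $T$, and let $(x,u)$ be the resulting pair. Using (6) with $w=(x+a)/2$, and then (5), we find

$$\|x-a\|\le\langle u,x-a\rangle=\sum\lambda_i\langle u,x-z_i\rangle\le\alpha\sum\lambda_i\|g_i\|\,(R+\|z_i\|).$$

Since $x\in D(G)$ and $\alpha$ is arbitrary, $a\in\operatorname{cl}D(G)$. ♦

**Assumption 2.** The mapping $F:X\to X^*$ is monotone, bounded and demi-continuous, and for some $\breve x\in\Omega$

$$\|x\|^{-1}\langle F(x),x-\breve x\rangle\to\infty\quad\text{as }\|x\|\to\infty,\ x\in\Omega.$$

This is Assumption 3 of [8], and our Assumption 1 is part of Assumption 2 there. The other hypotheses of [8], joint monotonicity of $A,B$ and $\operatorname{int}\Omega\ne\emptyset$, are not used. So the next statement contains [8, Theorem 1].

**Theorem 1.** *Under Assumptions 1 and 2, the inclusion (4) has a solution for every $\alpha>0$. If $x_n$ solves (4) with $\alpha=\alpha_n\to+0$, then $\{x_n\}$ is bounded and each of its weak cluster points solves (1)-(2). In particular, (1)-(2) is solvable.*

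**Proof:** By Lemma 2 the set $Q$ is convex, and hence weakly closed. Translate so that $\breve x=0$. For every $c\ge0$ there is $R(c)>0$ such that

$$\langle F(x),x\rangle\ge c\|x\|\quad\text{for }x\in Q,\ \|x\|\ge R(c).\tag{8}$$

Indeed, the inequality holds on $\Omega$ outside some closed ball, and by continuity it holds on $Q$ outside the same ball.

*Solvability.* Fix $g_0\in G(0)$. By (8), Lemma 1 applies to the mappings $\alpha(G-g_0)$ and $T=F+\alpha g_0$ with $R=R(\alpha\|g_0\|)$. The resulting pair satisfies $-u\in\alpha G(x)-\alpha g_0$, and $u=F(x)+\alpha g_0$ by Fact 2. Thus $x$ solves (4).

*Convergence.* We have $x_n\in\Omega$. By (5), for each $z\in\Omega$ there are numbers $\varepsilon_n(z)\ge0$ such that

$$\langle F(x_n),x_n-z\rangle\le\varepsilon_n(z)\|x_n-z\|,\qquad\varepsilon_n(z)\to0.\tag{9}$$

Take $z=0$ and $c>\sup_n\varepsilon_n(0)$. Comparison with (8) gives $\|x_n\|<R(c)$ for all $n$.

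Let $\tilde x$ be a weak cluster point of $\{x_n\}$. Then $\tilde x\in Q$. The left side of (9) is at least $\langle F(z),x_n-z\rangle$, and the right side tends to zero. Hence $\langle F(z),z-\tilde x\rangle\ge0$ for all $z\in\Omega$, and by continuity for all $z\in Q$. Fact 2 with $C=Q$ and $u=0$ gives (1). ♦

## 4. TWO CASES OF STRONG CONVERGENCE

The next two statements cover Theorem 2, Corollary 1 and Theorem 3 of [8]. The estimates in their proofs are Popov's.

**Theorem 2.** *Let Assumption 1 hold. Let $F:X\to X^*$ be bounded and demi-continuous, with $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for some $\mu>0$ and all $x,x'$. Then (1)-(2) has a unique solution $\tilde x$, and solutions $x_n$ of (4) with $\alpha=\alpha_n\to+0$ converge to it strongly. If $\tilde x\in\Omega$, then $\|x_n-\tilde x\|\le\alpha_n\mu^{-1}\|g\|$ for every $g\in G(\tilde x)$.*

**Proof:** Assumption 2 holds, so a solution $\tilde x$ exists and $\{x_n\}$, $\{F(x_n)\}$ are bounded. By (1) and (5), for all $(z,g)\in Gr(G)$,

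$$\mu\|x_n-\tilde x\|^2\le\langle F(x_n),x_n-\tilde x\rangle\le\alpha_n\|g\|\,\|x_n-z\|+\|F(x_n)\|\,\|z-\tilde x\|.$$

Letting $n\to\infty$ and then $z\to\tilde x$ within $\Omega$, we get $x_n\to\tilde x$. This holds for every solution $\tilde x$, so there is only one. The error bound is the case $z=\tilde x$. ♦

A function $\phi$ has the *H-property* if weak convergence $x_n\to x$ together with $\phi(x_n)\to\phi(x)$ forces strong convergence. In the next theorem $F=\partial\phi$ may be multi-valued, and (1) is then required for some element of $F(\tilde x)$. Continuity of $\phi$, which is tacit in [8], is automatic when $\partial\phi$ is defined on all of $X$.

**Theorem 3.** *Let Assumption 1 hold and let $F=\partial\phi$. Suppose that $\phi:X\to\mathbb R$ is continuous, strictly convex, has the H-property, and satisfies $\phi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then (1)-(2) has a unique solution $\tilde x$, and any solutions $x_n$ of (4) with $\alpha=\alpha_n\to+0$ converge to it strongly.*

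**Proof:** For a continuous convex $\phi$ and a convex $Q$, the solutions of (1) are exactly the minimizers of $\phi$ on $Q$ [14, Section 2.9]. By Lemma 2, weak lower semi-continuity, the growth condition and strict convexity, there is exactly one minimizer $\tilde x$. The subgradient inequality and (5) give

$$\phi(x_n)\le\phi(z)+\alpha_n\|g\|\,\|x_n-z\|\quad\forall(z,g)\in Gr(G).$$

So $\{x_n\}$ is bounded, and $\limsup\phi(x_n)\le\inf_\Omega\phi=\phi(\tilde x)$. Since $x_n\in Q$, it follows that $\phi(x_n)\to\phi(\tilde x)$ and that every weak cluster point minimizes $\phi$ on $Q$. Thus $x_n\to\tilde x$ weakly, and the H-property applies. ♦

## 5. THE REGULARIZED INCLUSION

As in [8], let $X$ now be uniformly convex and $X^*$ strictly convex. The norm of $X$ then has the H-property. For $p>1$, the conditions $\langle J(x),x\rangle=\|x\|^p$ and $\|J(x)\|=\|x\|^{p-1}$ determine a bounded mapping $J:X\to X^*$. It is monotone, because

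$$\langle J(x)-J(z),x-z\rangle\ge(\|x\|^{p-1}-\|z\|^{p-1})(\|x\|-\|z\|).$$

It is also demi-continuous. Indeed, if $x_k\to x$, then every weak cluster point $v$ of $\{J(x_k)\}$ has $\langle v,x\rangle=\|x\|^p$ and $\|v\|\le\|x\|^{p-1}$, so $v=J(x)$.

The Tikhonov regularization of (4) is

$$\alpha G(x)+\beta J(x)+F(x)\ni0.\tag{10}$$

Under Assumptions 1 and 2, monotonicity and Fact 2 show that the solution set of (1)-(2) equals $\{x\in Q:\langle F(z),z-x\rangle\ge0\ \ \forall z\in Q\}$. This set is closed and convex, and it is nonempty by Theorem 1. Let $\tilde x$ be its unique element of least norm.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $X$ uniformly convex and $X^*$ strictly convex. Then (10) is solvable for all $\alpha,\beta>0$. Suppose that $\alpha_n,\beta_n\to+0$ and that some pairs $(z_n,g_n)\in Gr(G)$ satisfy*

$$\|z_n-\tilde x\|+\alpha_n\|g_n\|=o(\beta_n).\tag{11}$$

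*Then any solutions $x_n$ of (10) with $\alpha=\alpha_n$, $\beta=\beta_n$ converge strongly to $\tilde x$.*

**Proof:** We have $\langle J(x),x-\breve x\rangle\ge0$ for $\|x\|\ge\|\breve x\|$. So $F+\beta J$ satisfies Assumption 2, and Theorem 1 gives solvability.

Put $u_n=F(x_n)+\beta_nJ(x_n)$. By (5) and the monotonicity of $J$, the estimate (9) holds with $\varepsilon_n(z)=\alpha_n\|g\|+\beta_n\|z\|^{p-1}$, where $g\in G(z)$. The convergence part of Theorem 1 used nothing about $x_n$ except (9) and $x_n\in\Omega$. Hence $\{x_n\}$ is bounded and its weak cluster points solve (1)-(2). The sequences $\{u_n\}$ and $\{z_n\}$ are bounded too.

Since $\langle F(x_n),x_n-\tilde x\rangle\ge\langle F(\tilde x),x_n-\tilde x\rangle\ge0$, the relations (5) and (11) give

$$\beta_n\|x_n\|^{p-1}(\|x_n\|-\|\tilde x\|)\le\langle u_n,x_n-\tilde x\rangle\le\alpha_n\|g_n\|\,\|x_n-z_n\|+\|u_n\|\,\|z_n-\tilde x\|=o(\beta_n).$$

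Therefore $\limsup\|x_n\|\le\|\tilde x\|$. Every weak cluster point is thus a solution of norm at most $\|\tilde x\|$, and so equals $\tilde x$. Hence $x_n\to\tilde x$ weakly and $\|x_n\|\to\|\tilde x\|$, and the H-property finishes the proof. ♦

**Corollary 1** ([8, Theorems 4 and 5]). *Let Assumptions 1 and 2 hold, with $X$ uniformly convex and $X^*$ strictly convex, and let $\alpha_n,\beta_n\to+0$. The corresponding solutions of (10) converge strongly to $\tilde x$ in each of the following cases:*

1) *$\tilde x\in\Omega$ and $\alpha_n/\beta_n\to0$;*
2) *there is a function $\omega$ such that for each $\sigma>0$ some $(z^\sigma,g^\sigma)\in Gr(G)$ has $\|z^\sigma-\tilde x\|<\sigma$ and $\|g^\sigma\|<\omega(\sigma)$, and there are $\gamma_n>0$ with $\gamma_n/\beta_n\to0$ and $\alpha_n\omega(\gamma_n)/\beta_n\to0$.*

**Proof:** In the first case (11) holds with $z_n=\tilde x$ and $g_n$ a fixed element of $G(\tilde x)$. In the second it holds with $(z_n,g_n)=(z^{\gamma_n},g^{\gamma_n})$. ♦
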